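# A DIRECT PROOF OF QUADRATIC GROWTH FOR PENALIZED NONLINEAR PROGRAMS WITH UNBOUNDED MULTIPLIER SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inequality constrained nonlinear program with twice continuously differentiable data, at a solution that has a Lagrange multiplier and satisfies the quadratic growth condition. Anitescu proved that, for a large enough penalty parameter, the relaxation of such a program by one penalized slack variable satisfies the Mangasarian-Fromovitz constraint qualification and the quadratic growth condition, and that the $L_\infty$ penalty function grows quadratically. We prove this theorem from one Taylor estimate and two elementary inequalities, without second-order optimality conditions, critical cones, or Fritz John multipliers. The proof requires no larger a penalty parameter than the original one, and it doubles the bound on the growth parameter of the relaxed program.

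## 1. Introduction.

Local convergence results for the nonlinear program

$$\min_x f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, often require a bounded set of Lagrange multipliers. This requirement fails for important classes of problems, such as those with complementarity constraints. Anitescu [1] showed that one can work instead with

$$\min_{x,\zeta}\ f(x)+c\zeta\quad\text{subject to } g_i(x)-\zeta\le 0,\ \ i=1,\dots,m,\qquad -\zeta\le 0. \tag{1.2}$$

His main result [1, Theorem 3.4] concerns a solution $x^*$ of a twice continuously differentiable program (1.1) that has a multiplier and satisfies the quadratic growth condition. For large $c$, the program (1.2) then satisfies both a constraint qualification and the quadratic growth condition at $(x^*,0)$. In addition, the $L_\infty$ penalty function of (1.1) grows quadratically at $x^*$.

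We give a short proof of all three conclusions under the same assumptions. The only result that it takes for granted is Taylor's theorem.

### 1.1. Previous Work and Framework.

A Lagrange multiplier at a feasible point $x^*$ of (1.1) is a vector $\mu\in\mathbb R^m$ such that

$$\nabla f(x^*)+\sum_{i=1}^m\mu_i\nabla g_i(x^*)=0,\qquad \mu\ge0,\qquad \mu^Tg(x^*)=0. \tag{1.3}$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $x^*$ if some direction $p$ satisfies $\nabla g_i(x^*)^Tp<0$ for every $i$ with $g_i(x^*)=0$. Following [1], the *quadratic growth condition with parameter* $\sigma>0$ is the requirement that

$$\max\{f(x)-f(x^*),\,g_1(x),\dots,g_m(x)\}\ge\sigma\|x-x^*\|^2 \tag{1.4}$$

for all $x$ near $x^*$, feasible or not. In [5], such a point is called an essential local minimizer of second order.

The proof in [1] uses Ioffe's necessary conditions [7] to convert (1.4) into Hessian inequalities, with one Fritz John multiplier for each critical direction. These multipliers are averaged with a fixed Lagrange multiplier and transferred to (1.2), which requires comparing the critical cones and multiplier sets of the two programs. Ioffe's sufficient conditions then convert the Hessian inequalities back into growth. Finally, growth of the penalty function is deduced from an earlier theorem on programs that satisfy MFCQ.

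A shorter route starts from the theory of exact penalty functions. Exactness under a second-order sufficient condition goes back to Han and Mangasarian [6], and a version with quadratic growth appears in Bonnans and Shapiro [3, Section 3.4]. As we recall it, Anitescu's later paper [2] takes this route, quoting the growth of the penalty function from [3] and passing from there to the relaxed program. (We have not checked this recollection against the texts.) That route still needs the second-order necessary conditions to get from (1.4) to the hypothesis of the penalty theorem, and then a second-order sufficiency argument to prove that theorem.

We also treat the penalty function first, but we never convert (1.4) into a condition on Hessians. Two of our ingredients are familiar. Bounding the penalty function below by the Lagrangian is classical [6]. Obtaining exactness by comparing a lower bound on the objective with a lower bound on the penalty term is the error bound technique; see Dolgopolik [4, Theorem 2.4]. We assume no error bound, because (1.4) already bounds the penalty term from below at exactly those points where the objective is too small. The passage to (1.2) then takes one inequality, in which the penalty weight is chosen as a function of $\zeta$. We know of no earlier proof of the theorem along these lines.

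### 1.2. Assumptions.

Throughout, $x^*$ is a local solution of (1.1), and we make the assumptions of [1].

1. A Lagrange multiplier $\mu$ exists at $x^*$. We fix one.
2. Condition (1.4) holds near $x^*$ with parameter $\sigma>0$.
3. The functions $f$ and $g$ are twice continuously differentiable.

### 1.3. Notation.

Unmarked norms are Euclidean for vectors and spectral for matrices. We write

$$F(x)=f(x)-f(x^*),\qquad P(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad \ell(x)=F(x)+\mu^Tg(x),$$

and we set

$$H=\|\nabla^2\ell(x^*)\|,\qquad c_*=1+\|\mu\|_1+\frac{H}{2\sigma}. \tag{1.5}$$

For the program (1.2) at $(x^*,0)$, the left-hand side of (1.4) is

$$T(x,\zeta)=\max\{F(x)+c\zeta,\ g_1(x)-\zeta,\dots,g_m(x)-\zeta,\ -\zeta\}=\max\{F(x)+c\zeta,\ P(x)-\zeta\}. \tag{1.6}$$

## 2. Growth of the Penalty Function.

The multiplier shows that $F+\|\mu\|_1P$ can decrease at most quadratically. Wherever $F$ itself fails to grow, $P$ grows quadratically, so a larger weight on $P$ makes up the loss.

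**Lemma 2.1.** *For every $b>c_*$ there is a neighborhood $V$ of $x^*$ such that*

$$F(x)+sP(x)\ge\sigma\|x-x^*\|^2\qquad\text{for all } x\in V \text{ and all } s\ge b. \tag{2.1}$$

**Proof.** Let $K=\sigma(b-1-\|\mu\|_1)$, so that $K>H/2$. By (1.3), $\ell(x^*)=0$ and $\nabla\ell(x^*)=0$. From $\mu\ge0$, $g_i\le P$, and Taylor's theorem we obtain

$$F(x)+\|\mu\|_1P(x)\ \ge\ \ell(x)\ \ge\ -K\|x-x^*\|^2 \tag{2.2}$$

for $x$ near $x^*$. Let $V$ be a neighborhood on which (1.4) and (2.2) hold, and take $x\in V$ and $s\ge b$.

If $F(x)\ge\sigma\|x-x^*\|^2$, then (2.1) holds because $sP(x)\ge0$. Otherwise (1.4) forces $P(x)\ge\sigma\|x-x^*\|^2$. Adding $(s-\|\mu\|_1)P(x)$ to (2.2) then gives

$$F(x)+sP(x)\ \ge\ \big(\sigma(b-\|\mu\|_1)-K\big)\|x-x^*\|^2=\sigma\|x-x^*\|^2. \qquad\diamond$$

## 3. Growth of the Relaxed Program.

The maximum (1.6) is at least any weighted average of its two entries. With weights proportional to $1$ and $c$, the variable $\zeta$ cancels and the penalty function remains. Replacing the weight $c$ by $c-\sigma\zeta$ leaves the additional term $\sigma\zeta^2$ that we need.

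**Theorem 3.1.** *Under the assumptions of Section 1.2, the following statements hold for every $c>c_*$.*

*(i) The program (1.2) satisfies MFCQ at $(x^*,0)$.*

*(ii) The program (1.2) satisfies the quadratic growth condition at $(x^*,0)$ with every positive parameter $\bar\sigma<\sigma/(1+c)$.*

*(iii) For all $x$ in a neighborhood of $x^*$,*

$$f(x)+(c+1)P(x)-f(x^*)\ \ge\ f(x)+cP(x)-f(x^*)\ \ge\ \sigma\|x-x^*\|^2 .$$

**Proof.** Every constraint function of (1.2) has derivative $-1$ in the direction $(0,1)\in\mathbb R^n\times\mathbb R$. This proves (i).

Fix $b\in(c_*,c)$, and let $V$ be given by Lemma 2.1. Part (iii) follows from (2.1) with $s=c$ and from $P\ge0$.

For (ii), let $x\in V$ and $|\zeta|\le(c-b)/\sigma$, and put $s=c-\sigma\zeta$. Then $s\ge b>0$, so (1.6) and (2.1) give

$$
\begin{aligned}
(1+s)\,T(x,\zeta)&\ \ge\ \big(F(x)+c\zeta\big)+s\big(P(x)-\zeta\big)\\
&\ =\ F(x)+sP(x)+\sigma\zeta^2\ \ge\ \sigma\big(\|x-x^*\|^2+\zeta^2\big).
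\end{aligned}
$$

As $\zeta\to0$, the factor $\sigma/(1+s)$ tends to $\sigma/(1+c)$. It therefore exceeds $\bar\sigma$ for all small $|\zeta|$, which proves (ii). $\diamond$

**Note.** Theorem 3.1 contains [1, Theorem 3.4], which asserts (i), part (ii) for $\bar\sigma<\sigma/(2(1+c))$, and quadratic growth of $F+(c+1)P$ with an unspecified constant. The threshold constructed in [1, Lemmas 3.2 and 3.3] from the same multiplier $\mu$ is, in our notation,

$$c_\zeta=1+2\|\mu\|_1+\frac H\sigma=2c_*-1\ \ge\ c_*.$$

Thus every value of $c$ covered there is covered here.

**Note.** Second derivatives were used only to obtain (2.2). If $f$ and $g$ merely have Lipschitz gradients near $x^*$, and $H$ denotes a Lipschitz constant of $\nabla\ell$ there, then $\ell(x)\ge-\frac H2\|x-x^*\|^2$ near $x^*$. Both proofs then apply unchanged.

## 4. Examples.

The following examples are not needed for the proof. They show that neither constant in part (ii) can be improved in general. In both, $n=m=1$, $x^*=0$, condition (1.4) holds with parameter $\sigma$, and the multiplier set is $[0,\infty)$.

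**Example** (the growth parameter). Let $f(x)=\sigma x^2$ and $g(x)=-x^2$, so that $P=0$. For any $c>0$ and $x\ne0$, the choice $\zeta=-\sigma x^2/(1+c)$ gives

$$T(x,\zeta)=\frac{\sigma x^2}{1+c}<\frac{\sigma}{1+c}\,(x^2+\zeta^2).$$

Hence (ii) cannot be extended to $\bar\sigma=\sigma/(1+c)$.

**Example** (the threshold). Given $a,h\ge0$, let $f(x)=-(a\sigma+h/2)x^2$, $g(x)=\sigma x^2$, and $\mu=a$. Then $H=h$ and $f(x)=(1-c_*)\sigma x^2$. Suppose that $0<c<c_*$, and take $\zeta=c_*\sigma x^2/(1+c)$. The two entries of (1.6) coincide, and

$$\lim_{x\to0}\frac{T(x,\zeta)}{x^2+\zeta^2}=\frac{\sigma(1+c-c_*)}{1+c}<\frac{\sigma}{1+c}.$$

Hence no smaller function of $\|\mu\|_1$, $H$, and $\sigma$ can replace $c_*$ in (ii). Growth with a smaller parameter may still hold for some $c<c_*$.

## 5. Conclusions.

The theorem of [1] rests on two inequalities: the growth condition (1.4) and the lower bound (2.2) supplied by a single multiplier. A distinction of two cases combines them into growth of the penalty function, and one weighted average carries that growth to the relaxed program. The rest of the multiplier set is never examined, so it makes no difference whether that set is bounded.
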